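\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Mutual information, polymatroids\\ and non-linear extremal dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe proved that a multiple access channel (MAC) with binary uniform inputs and an integer valued mutual information function is equivalent to a linear channel. It is shown here that, with information measured in bits, this phenomenon stops at one bit per user. With $m$ users sending two bits each, there are $2^{\Omega(m^3)}$ integer valued mutual information functions outside the closed convex cone generated by the linear channels over all fields. With five bits per user, the integer valued functions are too numerous to have descriptions of length polynomial in $m$. For every $r$, some constant number of bits per user forces descriptions of length $\exp((\log m)^r)$.

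The same constructions give pure states of qubits in which every subsystem has a flat spectrum and an integer entropy, but which violate an entropy inequality valid for all stabilizer states. They also give, for any fixed positive error, conditional disclosure of secrets for every predicate on $[N]\times[N]$ with communication $\exp((\log N)^{o(1)})$. The first two sections set up information measures and polymatroids, the third constructs the channels, and the fourth treats the two applications.
\end{abstract}

\section{Information Measures}

Random variables take finitely many values and logarithms are in base $2$. The letter $E$ denotes a set of $m$ users. For $S\subseteq E$ we write $S^c=E\setminus S$ and $X[S]=(X[e])_{e\in S}$.

\begin{definition}
A \emph{$k$-bit MAC} $W$ is a channel with an input $X[e]\in\F_2^k$ for each $e\in E$ and a single output $Y$. Its \emph{uniform mutual information function} (UMIF) is
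$$f_W(S)=I(X[S];Y,X[S^c]),\qquad S\subseteq E,$$
computed with independent uniform inputs. We denote by $N_k(m)$ the number of integer valued functions that occur as the UMIF of a $k$-bit MAC with $m$ users.
\end{definition}

The UMIF describes the region of rates achieved with uniform inputs, namely $R_e\ge0$ and $\sum_{e\in S}R_e\le f_W(S)$ for all $S$. For a deterministic channel, $f_W(S)=H(Y|X[S^c])$. Since a channel may ignore a user, $N_k(m)$ is nondecreasing in $m$.

It is sometimes easier to build a source than a channel.

\begin{definition}
A function $h:2^E\to\R$ is \emph{$q$-realizable} if $h(S)=H(Z[S]\,|\,\Theta)$ for all $S$, where each $Z[e]$ takes at most $q$ values and $\Theta$ is any random variable.
\end{definition}

\begin{lemma}\label{real}
Let $h$ be $q$-realizable and let $h'$ be $q'$-realizable.
\begin{enumerate}
\item[(i)] The sum $h+h'$ is $qq'$-realizable, and $\lambda h$ is $q^{\lceil\lambda\rceil}$-realizable for every real $\lambda\ge0$.
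\item[(ii)] If $q\le2^k$, then $S\mapsto k|S|-h(E)+h(S^c)$ is the UMIF of a $k$-bit MAC. Hence $N_k(m)$ is at least the number of integer valued $q$-realizable functions.
\end{enumerate}
\end{lemma}
\begin{proof}
For the sum, take independent realizations. For $\lambda\le1$, replace every $Z[e]$ by a fixed letter according to a single coin of bias $1-\lambda$, and append the coin to $\Theta$. For larger $\lambda$, add $\lceil\lambda\rceil$ such functions.

For (ii), embed the letters in $\F_2^k$ and put $Y=(X+Z,\Theta)$, with $X$ independent of $(Z,\Theta)$. Then $X+Z$ is independent of $(Z,\Theta)$, so
$$H(X[S]\,|\,Y,X[S^c])=H(Z[S]\,|\,Z[S^c],\Theta)=h(E)-h(S^c).$$
The resulting UMIF determines $h(E)$ at $S=E$, and then all of $h$.
\end{proof}

\section{Polymatroids}

\begin{definition}
A \emph{polymatroid} is a nondecreasing submodular function $f:2^E\to\R$ with $f(\emptyset)=0$. It is a \emph{linear rank function} if $f(S)=\dim V_S$, where $V_S=\sum_{e\in S}V_e$ and the $V_e$ are subspaces of a finite dimensional vector space. We write $\Lin$ for the closed convex cone generated by the linear rank functions on $E$, over all fields.
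\end{definition}

Every UMIF is a polymatroid. A linear deterministic channel $Y=\sum_eA_eX[e]$ over a finite field, with vector inputs of any length, has its UMIF in $\Lin$. A rate region whose UMIF lies outside $\Lin$ therefore cannot be obtained from linear channels by time sharing, rescaling and passing to limits.

\begin{thm}[Abbe \cite{abbe}]\label{abbe}
An integer valued UMIF of a one-bit MAC is the rank function of a binary matroid. In particular it belongs to $\Lin$, and $N_1(m)\le2^{m^2}$.
\end{thm}

For a set function $f$, we write
$$f(A|B)=f(A\cup B)-f(B),\qquad f(A;B)=f(A)+f(B)-f(A\cup B).$$
Linear rank functions remain linear when elements are deleted, when disjoint groups of elements are merged into single elements, and when $f$ is replaced by $f(\,\cdot\,|B)$. A function of the form $S\mapsto\sum_{e\in S}w_e$ is called \emph{modular}.

\begin{definition}
The \emph{tight part} of $f$ is $f^\circ(S)=f(S)-\sum_{e\in S}f(e|E-e)$.
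\end{definition}

The map $f\mapsto f^\circ$ is linear and sends modular functions to zero. The following fact is standard.

\begin{lemma}\label{tight}
If $f$ is a linear rank function, then so is $f^\circ$.
\end{lemma}
\begin{proof}
Let $V_e^\circ=V_e\cap V_{E-e}$, which has dimension $f(e)-f(e|E-e)$. In a relation $\sum_{e\in S}v_e=0$ with $v_e\in V_e$, each $v_e$ lies in $V_e^\circ$. So the summation maps on $\bigoplus_{e\in S}V_e$ and on $\bigoplus_{e\in S}V_e^\circ$ have the same kernel. This gives $\dim\sum_{e\in S}V^\circ_e=f^\circ(S)$.
\end{proof}

Two combinatorial facts will be needed. The first is the usual random construction of intersecting codes \cite{cl}.

\begin{lemma}\label{hit}
If $n\ge2$ and $m\ge5n+5$, there are points $p_1,\dots,p_m\in\F_2^n$ meeting every affine subspace of codimension two.
\end{lemma}
\begin{proof}
There are at most $4^{n+1}$ such subspaces. Independent uniform points all miss a given one with probability $(3/4)^m<4^{-(n+1)}$.
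\end{proof}

\begin{thm}[Grolmusz \cite{grol}]\label{grol}
Let $M$ have $\nu\ge2$ distinct prime divisors. There is $c>0$ such that, for all large $n$, there is a family $\cH$ of at least
$$\exp\big(c(\log n)^\nu/(\log\log n)^{\nu-1}\big)$$
subsets of $[n]$ with the following property: for $G,H\in\cH$, the number $|G\cap H|$ is divisible by $M$ if and only if $G=H$.
\end{thm}

\section{Non-Linear Extremal Dependencies}

Channels with an integer valued UMIF arise as the limits of MAC polarization \cite{at}, and Theorem \ref{abbe} explains their structure from integrality alone. Its extensions to $q$ letters have concerned the case where all entropies are multiples of $\log q$. The resulting matroid is representable over $\F_q$ for $q=2,3$ \cite{bc,as}. Kalantari and Khazaei recently proved the same for $q=4,5$ \cite{kk4,kk5}; the case $q=4$ was found independently by Beimel, Ben-Efraim, Farr\`as and Moya (see \cite{kk5}). The statement fails for $q=9$ \cite{sa}, but that counterexample is linear over $\F_3$ and so lies in $\Lin$.

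Here we keep the bit as the unit and let each user send several bits. The result for $q=4$ says that two-bit variables with \emph{even} entropies have a linear entropy function. We show that \emph{integer} values do not suffice. Entropy functions outside $\Lin$ have long been known \cite{hrsv}. The difficulty is to make all $2^m$ values integers over a small fixed alphabet.

\begin{thm}\label{two}
There is a deterministic two-bit MAC with $22$ users whose UMIF is integer valued and lies outside $\Lin$. For $n\ge3$ and $m\ge5n+27$, deterministic two-bit MACs with $m$ users have at least $2^{\binom n3}$ distinct integer valued UMIFs outside $\Lin$.
\end{thm}

The proof rests on an identity for cubic forms. It is the characteristic two version of the identity behind two-server private information retrieval with cube root communication \cite{cgks,wy}. By a \emph{cubic form} we mean a function $g(x)=\sum_{i<j<l}g_{ijl}x_ix_jx_l$ on $\F_2^n$, and $\nabla g$ is its formal gradient. For all $x,z\in\F_2^n$,
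\begin{equation}\label{cubic}
\ip{z}{\nabla g(x+z)+\nabla g(x)}=g(z).
\end{equation}
By linearity it suffices to check this for $g=x_1x_2x_3$. The left side is then
$$2(x_1z_2z_3+z_1x_2z_3+z_1z_2x_3)+3z_1z_2z_3=z_1z_2z_3 .$$

We shall put the quadratic map $\nabla g$ into a channel in such a way that a set of users can affect it only through \eqref{cubic}. For a linear code $C\subseteq\F_2^E$, let $C_S$ be the subcode of words supported in $S$.

\begin{definition}
A \emph{selector} consists of linear codes $C,D\subseteq\F_2^E$ and linear maps $\pi:C\to\F_2^n$, $\sigma:D\to\F_2^n$ with the following property. Whenever $c\in C$ and $d\in D$ have disjoint supports, either $\pi c=0$, or $\sigma d=0$, or $\pi c=\sigma d$.

If $\pi(C_S)$ and $\sigma(D_{S^c})$ are both nonzero, they are therefore equal to the same line $\{0,z\}$, and we put $z(S)=z$. Otherwise we put $z(S)=0$.
\end{definition}

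By \eqref{cubic}, if $c\in C$ and $d\in D$ have disjoint supports, then for every $x\in\F_2^n$,
\begin{equation}\label{const}
\ip{\sigma d}{\nabla g(x+\pi c)+\nabla g(x)}=
\begin{cases}g(\pi c)&\text{if }\pi c=\sigma d,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{channel}
For every selector and every cubic form $g$, there is a deterministic two-bit MAC with UMIF
\begin{equation}\label{fg}
f_g(S)=\big(|S|-\dim C_S\big)+\big(\dim D-\dim D_{S^c}\big)+g(z(S)),
\end{equation}
where the last term is read as the integer $0$ or $1$.
\end{lemma}
\begin{proof}
Extend $\pi$ linearly to $\F_2^E$. User $e$ sends two bits $(u_e,v_e)$. The output consists of the coset $u+C$ and of the linear functional
$$\Lambda(d)=\ip dv+\ip{\sigma d}{\nabla g(\pi u)},\qquad d\in D .$$
Fix the inputs of $S^c$ and reveal the output in three steps.

First reveal $u+C$. It has entropy $|S|-\dim C_S$, and it leaves $u=u_0+c$ with $u_0$ fixed and $c$ uniform in $C_S$.

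Next reveal the restriction of $\Lambda$ to $D_{S^c}$, which does not involve $v[S]$. It differs from its value at $c=0$ by the functional \eqref{const}, with $x=\pi u_0$. If $g(z(S))=0$, this functional vanishes for every $c\in C_S$. If $g(z(S))=1$, it takes two equally likely values, according to whether $\pi c=0$. So this step contributes $g(z(S))$.

Finally, given $u$, the uniform vector $v[S]$ makes $\Lambda$ uniform among the functionals with the prescribed restriction to $D_{S^c}$. This contributes $\dim D-\dim D_{S^c}$.
\end{proof}

To show that such a function lies outside $\Lin$, we prove a linear rank inequality by counting codimensions, as in \cite{dfz}. Its ground set has ten elements: $T,U_1,U_2,U_3$, and $G_{l,b}$ for $l\in\{1,2,3\}$ and $b\in\{0,1\}$. For $z\in\{0,1\}^3$ let $G_z=\{G_{1,z_1},G_{2,z_2},G_{3,z_3}\}$. With $\one=(1,1,1)$, define
\begin{align*}
\Delta(f)={}&\sum_{z\ne\one}f(T;G_z)-f(T;G_\one)\\
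&+3\sum_{l,b}f(U_l\,|\,T,G_{l,b})+\sum_lf(G_{l,1}\,|\,G_{l,0},T,U_1,U_2,U_3).
\end{align*}

\begin{lemma}\label{ineq}
Every linear rank function satisfies $\Delta(f)\ge0$. Consequently $\Delta(f^\circ)\ge0$ whenever $f$ differs from a member of $\Lin$ by a modular function.
\end{lemma}
\begin{proof}
Say that a functional on the ambient space vanishes on $A$ if it vanishes on $V_A$. We use the following observation. If a functional depends linearly on a parameter $\theta$ and always vanishes on $B$, then requiring it to vanish on $A$ imposes at most $f(A|B)$ linear conditions on $\theta$.

Let $\Omega_z\subseteq V_T^*$ be the space of functionals that extend to a functional vanishing on $G_z$. It is the annihilator of $V_T\cap V_{G_z}$, so its codimension is $f(T;G_z)$. For $\theta\in\bigcap_{z\ne\one}\Omega_z$ and $z\neq\one$, choose such an extension $x^z$, depending linearly on $\theta$.

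If $z_l=z'_l=b$, then $x^z-x^{z'}$ vanishes on $T$ and on $G_{l,b}$. For each $(l,b)$ there are at most four such $z$. So after imposing at most $3\sum_{l,b}f(U_l|T,G_{l,b})$ conditions, the restriction of $x^z$ to $V_{U_l}$ depends on $z$ only through $z_l$, for every $l$.

Now put $\xi^l=\sum_{z:\,z_l=0}(-1)^{|z|}x^z$. This functional vanishes on $G_{l,0}$. It also vanishes on $T,U_1,U_2,U_3$, because an alternating sum over a square annihilates any function of a single coordinate. After at most $\sum_lf(G_{l,1}|G_{l,0},T,U_1,U_2,U_3)$ further conditions, each $\xi^l$ vanishes on $G_{l,1}$.

For the remaining $\theta$, consider $x=\sum_{z\ne\one}(-1)^{|z|}x^z$. The signs add up to $1$, so $x$ extends $\theta$. On $G_{l,1}$ the terms with $z_l=1$ vanish and the others add up to $\xi^l$. Hence $x$ vanishes on $G_\one$, and $\theta\in\Omega_\one$. Comparing codimensions gives $\Delta(f)\ge0$.

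The last claim follows from Lemma \ref{tight}, since $f\mapsto\Delta(f^\circ)$ is linear and vanishes on modular functions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Take four single users $T,U_1,U_2,U_3$ and six groups $G_{l,b}=\{(l,b,j):j=1,2,3\}$. We now write $G_z$ for the union of the three groups $G_{l,z_l}$. A word of $C$ has binary parameters $s,y_1,y_2,y_3$. A word of $D$ has binary parameters $t,a_1,a_2,a_3,w_{12},w_{13},w_{23}$, and we set $w_{jl}=w_{lj}$. The coordinates are as follows.
\begin{center}
\begin{tabular}{c|cccc}
user & $T$ & $U_l$ & $(l,b,l)$ & $(l,b,j)$, $j\ne l$\\ \hline
$c$ & $0$ & $0$ & $y_l+(1+b)s$ & $y_l+(1+b)s$\\
$d$ & $t$ & $a_l$ & $a_l+bt$ & $w_{lj}+ba_j$
\end{tabular}
\end{center}
Put $\pi c=y$ and $\sigma d=a$.

To see that this is a selector, let $c$ and $d$ have disjoint supports. If $s=1$, the support of $c$ is $G_y$, which forces $a=ty$. If $s=0$ and some $y_l=1$, then $d$ vanishes on $G_{l,0}\cup G_{l,1}$, which forces $a=0$. Otherwise $c=0$.

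Take $g=x_1x_2x_3$, so that $g(z(S))=1$ exactly when $z(S)=\one$. By the previous paragraph, the only disjoint pair with $y=a=\one$ has $s=t=1$ and all $w_{lj}=1$. The supports of these two words are $G_\one$ and its complement. Hence $z(S)=\one$ if and only if $S=G_\one$, and \eqref{fg} becomes
$$f_g(S)=\rho_C(S)+\rho_D(S)+1_{\{S=G_\one\}} .$$
Here $\rho_C(S)=|S|-\dim C_S$, and $\rho_D(S)$ is the dimension of the projection of $D$ to $S$.

Let $f$ be obtained from $f_g$ by merging each of the six groups. We compute $\Delta(f^\circ)$.
\begin{itemize}
\item The word of $D$ with $t=1$, $a=z$ and $w_{lj}=z_lz_j$ vanishes on $G_z$, so $\rho_D(T;G_z)=0$. All words of $C$ vanish at $T$, so $\rho_C(T;G_z)=0$. Thus $f^\circ(T;G_z)=f(T;G_z)$ equals $1$ for $z=\one$ and $0$ otherwise.
\item The coordinates of $d$ on $T$ and $G_{l,b}$ determine $a_l$, and $C$ vanishes at $U_l$. Thus $f(U_l|T,G_{l,b})=1$. Conditioning on all the other elements also gives $1$, so $f^\circ(U_l|T,G_{l,b})=0$.
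\item The coordinates of $d$ on $B=\{G_{l,0},T,U_1,U_2,U_3\}$ determine those on $G_{l,1}$. Adding the three users of $G_{l,1}$ raises $\dim C_S$ by exactly one, whether we start from $B$ or from all the other elements. Both conditional values of $f$ are therefore $2$, and $f^\circ(G_{l,1}|B)=0$.
\end{itemize}
We obtain
\begin{equation}\label{viol}
\Delta(f^\circ)=-1,
\end{equation}
and Lemma \ref{ineq} shows that $f_g\notin\Lin$.

For the count we build a second selector on the other $m-22\ge5n+5$ users. Take the points $p_e$ of Lemma \ref{hit}, and let $C=D$ consist of the words $(\ip z{p_e}+b)_e$ with $z\in\F_2^n$ and $b\in\F_2$. A nonzero affine function equals $1$ at some $p_e$, so the word determines $(z,b)$. Let $\pi=\sigma$ send the word to $z$. Two affine functions with linearly independent linear parts are both $1$ on an affine subspace of codimension two, so their words have intersecting supports. This is therefore a selector.

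For each $z\ne0$, the set $S=\{e:\ip z{p_e}=1\}$ has $z(S)=z$. Hence the $2^{\binom n3}$ cubic forms give distinct functions \eqref{fg}. Run each of these channels in parallel with the $22$-user channel. The UMIFs add, and deleting the new users shows that none of the sums is in $\Lin$.
\end{proof}

\subsection{Five bits per user}

The channels above are not linear, but they still have short descriptions. With five bits per user this is lost as well.

\begin{thm}\label{five}
There is $c>0$ such that $\log N_5(m)\ge m^{c\log m/\log\log m}$ for all large $m$.
\end{thm}

Consequently, no family of channels specified by polynomially many bits can account for all the integer valued rate regions of five-bit MACs. This excludes, for example, polynomial maps of bounded degree over $\F_2$ and randomized circuits of polynomial size. The proof adapts the retrieval scheme of Dvir and Gopi \cite{dg}. Liu, Vaikuntanathan and Wee \cite{lvw17,lvw18} used that scheme for secret sharing, where the joint entropies of the shares need not be controlled.

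\begin{proof}
Take the family $\cH$ of Theorem \ref{grol} for $M=6$, and let $V=([n]\times[n])\cup\{*\}$. For $H\in\cH$, let $z_H\in\{0,1\}^V$ be the indicator of $(H\times H)\cup\{*\}$. Let $p_H\in\Z^V$ agree with $z_H$ except for a $-1$ at $*$. Then $\ip{p_G}{z_H}=|G\cap H|^2-1$, so
\begin{equation}\label{unit}
\ip{p_G}{z_H}\text{ is coprime to }6\iff G=H .
\end{equation}
Fix $\cJ\subseteq\cH$ and an element $\omega\in\F_4$ of order $3$. Define a random map $\Phi:\F_3^V\to\F_4^V$ by
$$\Phi(a)=\sum_{H\in\cJ}\big(\beta_H\,\omega^{\ip{p_H}a}+\beta'_H\,\omega^{-\ip{p_H}a}\big)\,(p_H\bmod2),$$
where the $\beta_H,\beta'_H\in\F_4$ are independent and uniform.

The users are the edges of the complete graph on $V\cup\{o\}$, oriented arbitrarily. Choose $a\in\F_3^V$ uniformly and independently of $\Phi$, and put $a_o=0$. Then choose $v\in\F_4^E$ uniformly subject to the checks
$$\sum_ev_e=0,\qquad\sum_{e\ni i}v_e=\Phi_i(a)\quad(i\in V).$$
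These checks are linearly independent. Their binary span $B$ consists of the cuts of the graph and their complements. For $e=ij$ let $Z[e]=(a_i-a_j,\,v_e)$.

Let $\rho$ be the rank function of the graphic matroid. The first components of $Z[S]$ have entropy $\rho(S)\log3$. Given $a$ and $\Phi$, the vector $v[S]$ is uniform subject to the checks in $B_S$. Therefore
$$H(Z[S]\,|\,\Phi)=\rho(S)\log3+2(|S|-\dim B_S)+b(S),$$
where $b(S)$ is the entropy of the values of the checks in $B_S$, given $\Phi$ and the first components.

If $S$ connects all the vertices, then the first components determine $a$, and $b(S)=0$. Also $b(S)=0$ if $B_S=0$. A nonempty cut connects all the vertices, and so does $E$. The complement of a nonempty cut is a union of two disjoint cliques, and adding any edge connects it. So the only remaining case is $S=S_z$, the union of two such cliques, where $z\in\{0,1\}^V\setminus\{0\}$ marks the clique not containing $o$.

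In this case $B_S$ has one nonzero check, whose value is $\ip z{\Phi(a)}$. The first components leave $a=a^0+tz$ with $t\in\F_3$ uniform. Consider the function $\psi(t)=\ip z{\Phi(a^0+tz)}$. The term of $H$ in $\psi$ is constant in $t$ unless $\ip{p_H}z$ is coprime to $6$. Put $\delta_\cJ(S_z)=1$ if some $H\in\cJ$ has this property, and put $\delta_\cJ(S)=0$ for all other sets.

If $\delta_\cJ(S_z)=0$, then $b(S_z)=0$. Otherwise the coefficients of $\omega^t$ and $\omega^{-t}$ in $\psi$ are independent and uniform. Up to an additive constant, $\psi$ is then a uniformly random function from $\F_3$ to $\F_4$. Such a function takes three values with probability $3/8$ and two values with probability $9/16$. Hence $b=\eta\,\delta_\cJ$, where
$$\eta=\tfrac38\log3+\tfrac9{16}\big(\log3-\tfrac23\big)=1.11\ldots>1 .$$

Now replace $\Phi$ by the zero map with probability $1-1/\eta$. Then add $(2-\log3)\rho$, which is $2$-realizable by Lemma \ref{real} because $\rho$ is binary. The function
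$$S\mapsto2\rho(S)+2(|S|-\dim B_S)+\delta_\cJ(S)$$
is thus realizable with $3\cdot4\cdot2\le2^5$ letters, and it is integer valued. By \eqref{unit}, $\delta_\cJ(S_{z_H})=1$ exactly when $H\in\cJ$, so we obtain $2^{|\cH|}$ distinct functions. There are $O(n^4)$ users, and Lemma \ref{real} and Theorem \ref{grol} finish the proof.
\end{proof}

\subsection{More bits per user}

\begin{thm}\label{many}
For every integer $r\ge1$ there is $k$ such that $\log N_k(m)\ge\exp((\log m)^r)$ for all large $m$.
\end{thm}

The previous proof detects whether a function is constant on a line, which can be seen from two of its values. To use moduli with more prime divisors we must detect a constraint that involves all $M$ values on a line. The next lemma shows that Shannon entropy does so.

Fix $M\ge2$, a prime $p\equiv1\pmod M$, and $\omega\in\F_p$ of order $M$. The functions $t\mapsto\omega^{st}$, for $s\in\Z_M$, form a basis of the space $\Psi_1$ of all functions $\Z_M\to\F_p$. Those with $s\ne1$ span the hyperplane
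$$\Psi_0=\Big\{\psi:\ \sum_t\omega^{-t}\psi(t)=0\Big\}.$$
Let $\eta_i$ be the average over $\psi\in\Psi_i$ of the entropy of $\psi(t)$, with $t$ uniform.

\begin{lemma}\label{gap}
We have $\eta_0\ne\eta_1$.
\end{lemma}
\begin{proof}
Let $\kappa(x)=-\frac xM\log\frac xM$, with $\kappa(0)=0$, and let $K_y=|\psi^{-1}(y)|$. Write $\kappa_j$ for the $j$th forward difference of $\kappa$ at $0$. By Newton's formula, the entropy of $\psi(t)$ is
$$\sum_{y\in\F_p}\kappa(K_y)=\sum_{y\in\F_p}\sum_{j=0}^M\kappa_j\binom{K_y}j .$$
Any $M-1$ values of a uniform $\psi\in\Psi_0$ are independent and uniform. So for $j<M$ the mean of $\binom{K_y}j$ is the same on $\Psi_0$ and $\Psi_1$. For $j=M$ the mean is the probability that $\psi$ is the constant $y$. The constants lie in $\Psi_0$, so
$$\eta_0-\eta_1=p\,(p^{1-M}-p^{-M})\,\kappa_M .$$
By the mean value theorem for finite differences, $\kappa_M=\kappa^{(M)}(x)$ for some $x\in(0,M)$. This derivative is a nonzero multiple of $x^{1-M}$.
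\end{proof}

For a family $\cJ$ of subsets of $[n]$, define a random function on $\Z_M^n\times\Z_M$ by
\begin{equation}\label{phi}
\Phi(a,t)=\sum_{s\ne1}\alpha_s\,\omega^{st}+\sum_{H\in\cJ}\beta_H\,\omega^{t+\ip{1_H}a},
\end{equation}
with independent uniform coefficients in $\F_p$. The second sum is a random word of a matching vector code, as in Efremenko \cite{efr}. For $z\in\{0,1\}^n$, let $\delta_\cJ(z)=1$ if $\ip{1_H}z\equiv0\pmod M$ for some $H\in\cJ$, and let $\delta_\cJ(z)=0$ otherwise.

\begin{lemma}\label{line}
If $(a,t)$ is uniform and independent of $\Phi$, then $H(\Phi(a,t)\,|\,a+tz,\Phi)=\eta_{\delta_\cJ(z)}$.
\end{lemma}
\begin{proof}
The vector $w=a+tz$ is independent of $(t,\Phi)$. Fix $w$ and put $\psi(t)=\Phi(w-tz,t)$. The term of $H$ in $\psi$ is a uniformly random multiple of $\omega^{(1-\ip{1_H}z)t}$, and the first sum in \eqref{phi} is uniform on $\Psi_0$. Hence $\psi$ is uniform on $\Psi_1$ if $\delta_\cJ(z)=1$, and on $\Psi_0$ otherwise.
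\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Let $M$ be a product of $r+1$ distinct primes. Take $\cH$ from Theorem \ref{grol}, and let $\cJ\subseteq\cH$. The users are the $2n$ pairs $(l,b)\in[n]\times\{0,1\}$. With $a,t,\Phi$ as in Lemma \ref{line}, choose $R_1,\dots,R_n\in\F_p$ uniformly subject to $\sum_lR_l=\Phi(a,t)$, and put
$$Z[(l,b)]=(a_l+bt,\ R_l).$$

Let $\ell(S)$ be the number of indices $l$ that occur in $S$. Put $\rho_1(S)=\ell(S)+1$ if some index occurs twice, and $\rho_1(S)=\ell(S)$ otherwise. Put $\rho_2(S)=\min(\ell(S),n-1)$. Let $\chi$ be the indicator of the sets $S_z=\{(l,z_l):l\in[n]\}$. We regard $\delta_\cJ$ as a set function supported on these sets.

The first components of $Z[S]$ have entropy $\rho_1(S)\log M$. If $\ell(S)<n$, the $R_l$ that occur are uniform and independent of $(a,t,\Phi)$. If $\ell(S)=n$, they are equivalent to $n-1$ such symbols together with $\Phi(a,t)$. In the latter case, either some index occurs twice and the first components determine $(a,t)$, or $S=S_z$ and Lemma \ref{line} applies. Thus $h_\cJ(S)=H(Z[S]\,|\,\Phi)$ satisfies
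$$h_\cJ=(\log M)\rho_1+(\log p)\rho_2+\eta_0\chi+(\eta_1-\eta_0)\delta_\cJ .$$

Now carry out the same construction with both components over $\F_2$. With $\Phi=0$, its two components show that $\rho_1$ and $\rho_2$ are $2$-realizable. With $\Phi(a,t)=t$, it shows that $\rho_1+\rho_2+\chi$ is $4$-realizable.

By Lemma \ref{gap} we may put $\lambda=1/|\eta_1-\eta_0|$. Choose $\mu$, and then $\mu_1$ and $\mu_2$, in $[0,1)$ so that
$$\lambda h_\cJ+\mu(\rho_1+\rho_2+\chi)+\mu_1\rho_1+\mu_2\rho_2=A_1\rho_1+A_2\rho_2+A_3\chi\pm\delta_\cJ$$
with integers $A_1,A_2,A_3$. By Lemma \ref{real}, this function is realizable with $16(Mp)^{\lceil\lambda\rceil}$ letters. That number and the $A_i$ do not depend on $n$ or $\cJ$. For $H\in\cH$ we have $\delta_\cJ(1_H)=1$ exactly when $H\in\cJ$. Hence $\log N_k(2n)\ge|\cH|$ for a constant $k$, and Theorem \ref{grol} with $\nu=r+1$ gives the bound.
\end{proof}

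\begin{remark}
The functions constructed in this section are integer polymatroids, and are not multiples of matroid rank functions. They do not decide for which $q$ the $q$-ary matroid claim of \cite{abbe} holds. We also do not know whether $\log N_2(m)$ is bounded by a polynomial.
\end{remark}

\section{Extensions}

\subsection{Qubits}

The quantum counterpart of a linear code is a stabilizer state. The counterpart of Theorem \ref{abbe} would say that a pure state of qubits, all of whose subsystems have integer von Neumann entropy, has the entropy function of a stabilizer state.

Ni, Buerschaper and Van den Nest \cite{nbv} met this question for \emph{XS-stabilizer states}. Such a state is, up to a scalar, the only vector fixed by a family of tensor products of elements of the group generated by $e^{i\pi/4}I$, the bit flip $\mathsf X$ and $\mathrm{diag}(1,i)$. They showed that across each bipartition these states have the entanglement of some stabilizer state. They left open whether one stabilizer state can serve for all bipartitions. The answer is negative.

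\begin{thm}\label{qubits}
There is an XS-stabilizer state of $103$ qubits with the following two properties.
\begin{enumerate}
\item[(i)] Every reduced state is proportional to a projector whose rank is a power of two.
\item[(ii)] Its entropy function violates a linear inequality which holds for all pure stabilizer states, with each party holding any number of systems of a common prime dimension.
\end{enumerate}
Moreover, pure states of $N$ qubits with properties (i) and (ii) have $2^{\Omega(N^3)}$ distinct entropy functions.
\end{thm}

For comparison, there are only $2^{O(N^2)}$ stabilizer states of $N$ qubits.

\begin{proof}
Take a selector and a cubic form $g$. Choose a linear map $\iota:C\to\F_2^K$ such that the images of any two nonzero words, equal or not, have intersecting supports. Encode $(c,d)\in C\oplus D$ as the word
$$\big((c_e,d_e,c_e+d_e)_{e\in E},\ \iota c,\ d\big).$$
Call the three kinds of blocks $Q_e$, $K$ and $R$, and let $L$ be the resulting binary code. Define
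$$F(c,d)=\ip{\sigma d}{\nabla g(\pi c)},\qquad|\varphi\rangle=|L|^{-1/2}\sum_{x\in L}(-1)^{F(x)}|x\rangle .$$

\emph{Property (i).} Let $x_1=(c_1,d_1)$ and $x_2=(c_2,d_2)$ be words of $L$ with disjoint supports. The block $K$ forces one of $c_1,c_2$ to vanish, say $c_2$. Any two nonzero even words of length three intersect, so the blocks $Q_e$ force $c_1$ and $d_2$ to have disjoint supports. At $x=(c,d)$ we then have
$$F(x+x_1+x_2)+F(x+x_1)+F(x+x_2)+F(x)=\ip{\sigma d_2}{\nabla g(\pi c+\pi c_1)+\nabla g(\pi c)} .$$
By \eqref{const} this is a constant $\beta(x_1,x_2)$, independent of $x$.

Now let $(A,B)$ be any bipartition of the qubits. Since the second differences are constant, $\beta$ is bilinear on $L_A\times L_B$. Words in different cosets of $L_A\oplus L_B$ differ both on $A$ and on $B$. So the matrix of amplitudes of $|\varphi\rangle$ is block diagonal, with one block for each coset. Up to signs of rows and columns, each block is $|L|^{-1/2}((-1)^{\beta(x_1,x_2)})$. This is a Hadamard matrix of order $2^{\operatorname{rank}\beta}$ tensored with a constant matrix. All nonzero singular values are therefore equal, which proves (i), and the entropy of $A$ is
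\begin{equation}\label{qent}
H_\varphi(A)=\dim L-\dim L_A-\dim L_B+\operatorname{rank}\beta .
\end{equation}

\emph{Property (ii).} Write $Q_S=\bigcup_{e\in S}Q_e$ and take $A=Q_S\cup K$. Then $L_A=C_S\oplus0$ and $L_B=0\oplus D_{S^c}$, and $\operatorname{rank}\beta=g(z(S))$ by \eqref{const}. Comparing \eqref{qent} with \eqref{fg} gives
\begin{equation}\label{transfer}
H_\varphi(Q_S\,|\,K)=f_g(S)-|S| .
\end{equation}

A pure stabilizer state of $N$ systems of prime dimension $p$ is associated with an $N$-dimensional subspace $\Sigma\subseteq(\F_p^2)^N$. A set $A$ of these systems has entropy $(|A|-\dim\Sigma_A)\log p$, where $\Sigma_A$ is the subspace supported in $A$ \cite{lmrw}. Complementary sets have equal entropies, so this is also $(\dim\mathrm{proj}_A\Sigma-|A|)\log p$. The entropy function thus differs from a member of $\Lin$ by a modular function. This property survives merging, deleting and conditioning.

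Take the $22$-user selector, with $g=x_1x_2x_3$. Given a state whose parties are indexed by our qubits, let $\tilde f$ be the function $S\mapsto H(Q_S|K)$ with the six groups merged. Lemma \ref{ineq} gives $\Delta(\tilde f^\circ)\ge0$ for every stabilizer state. For $|\varphi\rangle$ the value is $-1$, by \eqref{viol} and \eqref{transfer}. Let $\iota$ list the $15$ nonzero functionals on $C$. The number of qubits is then $66+15+22=103$.

\emph{The XS property.} Call a function $P:L\to\F_2$ \emph{local} if $(-1)^{P(x)}=\pm\prod_ji^{k_jx_j}$ on $L$ for some integers $k_j$. Local functions form a vector space that contains the affine functions. If $\xi$, $\xi'$ and $\xi\oplus\xi'$ are all coordinates of $L$, then $\xi\xi'$ is local, because
$$(-1)^{\xi\xi'}=i^{\xi}\,i^{\xi'}\,i^{-(\xi\oplus\xi')} .$$
So the products $y_ly_j$ and $c_ed_e$ are local. Summing $c_ed_e$ over the four users $(l,b,j)$ and $(j,b,l)$, for $b=0,1$, shows that $y_la_j+y_ja_l$ is local for $l\ne j$.

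In this example $F=a_1y_2y_3+a_2y_1y_3+a_3y_1y_2$. For $x_0\in L$, the function $F(x+x_0)+F(x)$ is a combination of the $y_ly_j$, the $y_la_j+y_ja_l$ and an affine function, so it is local. Let $D_{x_0}$ be the corresponding tensor product of diagonal gates. The state $|\varphi\rangle$ is fixed by the operators $\mathsf X^{x_0}D_{x_0}$ and by the parity checks $|x\rangle\mapsto(-1)^{\ip hx}|x\rangle$, for $h\in L^\perp$. The latter force a fixed vector to be supported on $L$, and the former determine the ratios of its amplitudes. Hence $|\varphi\rangle$ is an XS-stabilizer state.

\emph{The count.} Take the second selector from the proof of Theorem \ref{two}, with $5n+5$ users. Obtain $\iota c=(\ip c{p_j})_j$ from Lemma \ref{hit}, applied to $C\cong\F_2^{n+1}$. This uses $O(n)$ qubits, and by \eqref{transfer} it gives $2^{\binom n3}$ distinct entropy functions. Tensor each of these states with the $103$-qubit state, and pad with qubits in the state $|0\rangle$.
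\end{proof}

\subsection{Conditional disclosure of secrets}

The entropy gap of Lemma \ref{gap} also has an operational use. Let $P:[N]\times[N]\to\{0,1\}$ be a predicate. Alice holds $i$ and Bob holds $j$, and they share a secret bit and a random string. Each sends one message to a referee, who knows $i$ and $j$ but not the random string. A protocol for \emph{conditional disclosure with error $\e$} must satisfy two conditions. If $P(i,j)=1$, the referee recovers the secret with probability at least $1-\e$. If $P(i,j)=0$, the laws of the messages for the two secrets are within $\e$ in total variation.

The best general bound known to us is $2^{O(\sqrt{\log N\log\log N})}$ bits, obtained with no error by Liu, Vaikuntanathan and Wee \cite{lvw17}. When a positive error is allowed, the square root can be replaced by any root.

\begin{corol}
For every integer $r\ge1$ and every $\e>0$, every predicate on $[N]\times[N]$ has a conditional disclosure protocol with error $\e$ and communication $O_{r,\e}\big(2^{(\log N)^{1/r}}\big)$.
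\end{corol}

The proof amplifies the entropy gap by repetition and hashing, a method familiar from statistical zero knowledge \cite{gv}.

\begin{proof}
We may assume that $N$ is large. Let $M$ be a product of $r+1$ distinct primes, and let $n=\lceil2^{(\log N)^{1/r}}\rceil$. The family of Theorem \ref{grol} then contains $N$ distinct sets $H_1,\dots,H_N$. Given $i$, let $\cJ$ consist of the $H_j$ with $P(i,j)=1$ if $\eta_1>\eta_0$, and of the $H_j$ with $P(i,j)=0$ otherwise. Put
$$\theta=\log M-\tfrac12(\eta_0+\eta_1),\qquad\gamma=\tfrac14|\eta_1-\eta_0|>0 .$$

For a fixed function $\Phi$ and uniform $(a,t)$, let
$$e_j(\Phi)=H\big(t\,\big|\,a+t1_{H_j},\,\Phi(a,t)\big)\in[0,\log M].$$
By Lemma \ref{line}, its mean under \eqref{phi} is $\theta-2\gamma$ if $P(i,j)=1$, and $\theta+2\gamma$ otherwise. By Hoeffding's inequality and a union bound over $j$, there is a list of $O(\log N)$ functions $\Phi_u$ over which the average of every $e_j$ is within $\gamma$ of its mean. Fix such a list for each $i$ as part of the protocol.

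In one round, the parties draw $u,a,t$ uniformly from their shared randomness. Alice sends $u$ and $\Phi_u(a,t)$, and Bob sends $a+t1_{H_j}$. Call these messages $V$. Then $H(t|V)\le\theta-\gamma$ if $P(i,j)=1$, and $H(t|V)\ge\theta+\gamma$ otherwise.

The parties run $\ell$ independent rounds, obtaining vectors $\mathbf t$ and $\mathbf V$. Alice then sends the table of a uniformly random function $\mathsf h:\Z_M^\ell\to\{0,1\}^{\lceil\ell\theta\rceil+1}$. She also sends $\mathsf h(\mathbf t)$, with the secret added to its last bit.

The second moment of $\log\Pr(t|V)$ is bounded in terms of $M$ alone. By Chebyshev's inequality, except with probability $O(1/\ell)$,
$$\Pr(\mathbf t|\mathbf V)\ge2^{-\ell(\theta-\gamma/2)}\ \text{ if }P(i,j)=1,\qquad
\Pr(\mathbf t|\mathbf V)\le2^{-\ell(\theta+\gamma/2)}\ \text{ if }P(i,j)=0 .$$
In the first case the referee has at most $2^{\ell(\theta-\gamma/2)}$ candidates for $\mathbf t$. The first $\lceil\ell\theta\rceil$ bits of $\mathsf h(\mathbf t)$ single out the right one, and so reveal the secret, except with further probability $2^{-\ell\gamma/2}$. In the second case, the leftover hash lemma \cite{hill} shows that $\mathsf h(\mathbf t)$ is within $O(1/\ell+2^{-\ell\gamma/4})$ of being uniform and independent of $(\mathbf V,\mathsf h)$.

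These estimates are uniform in $N,i,j$, so a constant $\ell=\ell(r,\e)$ suffices. The communication is $O(n+\log\log N)=O(n)$.
\end{proof}

\end{document}
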